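# Credit Assignment on Non-Local Dependence Graphs through Overlaid Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent policy gradients become less noisy when each agent is credited only with the local rewards it can reach in a dependence graph. This pruning can be biased once an agent's parents depend on the states of other agents. We show that the cost of removing the bias depends on how links are formed. We consider $N$ agents with independent local noise, a fixed horizon $H$, smooth policies, and a known envelope on link probabilities whose row sums are bounded. When either endpoint can open a link on its own, we overlay the graphs of two episodes. The resulting model-free estimator reaches root-mean-square gradient norm $\varepsilon$ per agent within $\tilde O(\varepsilon^{-4H-4})$ episodes, independently of $N$ and of the local state spaces. No function of a single episode has both small bias and $N$-independent variance on this class. When a link needs the consent of both endpoints and unanswered requests are unobserved, every algorithm needs $\Omega(N)$ episodes, already for $H=2$.

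## 1 Introduction

In cooperative Multi-Agent Reinforcement Learning (MARL), learning from the global reward alone can require a number of episodes that grows with the team size [2]. Local rewards help if each agent knows which of them it can affect. The usual theory obtains this information from a fixed graph [3, 5], or from random links that the agents cannot influence [4].

Le and Ta [1] allow the graph to change with the state. Their estimator discards the rewards of agent $i$ until a realized path from agent $j$ reaches $i$. It is unbiased provided that the parents of $i$ are determined by the local state of $i$. They point out that this condition fails when one agent can enter the view of another, and they leave that case open.

The excluded case is common. A dispatcher picks a server, a transmitter picks a receiver, and a unit picks a target. In each example an agent is affected by a choice that it cannot see in its own state. Actions then matter partly through the links that they prevent, and those links are missing from the observed graph. This raises the following question.

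> *Can credit be assigned at a cost independent of the team size when the agents' own behavior decides who interacts with whom?*

We answer it for the two classical rules of network formation, unilateral linking [11] and mutual consent [12]. All results concern a finite horizon, independent local noise, smooth policies, and a known sparse envelope on link probabilities.

First, for unilateral links, we construct an estimator from pairs of ordinary episodes whose bias and variance bounds do not depend on $N$ (Theorem 4.3). It uses no simulator, critic or world model, and it gives an $N$-independent sample complexity for finding policies that are stationary on average over agents (Theorem 4.4).

Second, a single episode cannot replace the pair. Every single-episode rule with small bias has second moment $\Omega(N)$ on some instance (Theorem 3.1).

Third, under mutual consent, every algorithm needs $\Omega(N)$ episodes, even if it sees all states, local rewards and opened links (Theorem 3.2).

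## 2 Problem Setting and Notation

**Networked MDP.** There are $N$ agents and $H\ge2$ timesteps. Local state and action spaces are finite but otherwise arbitrary, and states record the time. Agent $k$ draws $a^k_t\sim\pi_{\theta_k}(\cdot\mid s^k_t)$ with $\theta_k\in\mathbb R^{d_k}$. We write $x_t^k=(s_t^k,a_t^k)$. The agent earns $r^k(x^k_t)\in[0,1]$, which may include a discount factor. Put

$$R_i=\sum_t r^i(x_t^i),\qquad \Psi_j=\sum_t\nabla\log\pi_{\theta_j}(a^j_t\mid s^j_t),\qquad J(\theta)=\sum_i\mathbb E R_i .$$

Then $\mathbb E\Psi_j=0$ and $\nabla_jJ=\sum_i\mathbb E[\Psi_jR_i]$. The objective is the team's total reward and is not divided by $N$.

**Dependence graph.** At each time $t<H$, agent $k$ *requests* a set $D^k(x^k_t)$ of other agents.

**Definition 2.1 (Link formation).** Under *unilateral* formation, the link $\{k,l\}$ opens when either endpoint requests the other. Under *mutual consent*, it opens when each requests the other at the same time. An opened link stays open.

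The parent set $\mathrm{Pa}^k_t$ consists of $k$ and the agents linked to $k$ by time $t$. The *input* of the *site* $(k,t+1)$ is the list $z=(l,x^l_t)_{l\in \mathrm{Pa}^k_t}$. Initial states are independent, and next states $s_{t+1}^k\sim P_k(\cdot\mid z)$ are drawn independently across agents. A kernel may ignore any open link, so temporary and one-way influence are allowed. Under either rule, $\mathrm{Pa}^k_t$ need not be a function of $s^k_t$.

The learner runs independent episodes and observes states, actions, local rewards and opened links. It does not know the kernels, the reward functions or the maps $D^k$.

For edge weights $q$ and an edge set $Z$, write $q(Z)=\prod_{e\in Z}q_e$.

**Assumption 2.2 (Envelope).** There are known weights $q_e\in[0,1]$ and $\lambda\ge1$ with $\sum_{e\ni k}q_e\le\lambda$ for every $k$. Under unilateral formation, for every $\theta$, site $(k,t)$, input $z$ and set $Z$ of links at $k$,

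$$\mathbb P\big(k\text{ requests all of }Z\text{ at time }t\mid z\big)\le q(Z).$$

Under mutual consent, we instead require that any set $Z$ of links opens at time $t$ with probability at most $q(Z)$, given the history before $t$.

A fixed graph has $q_e=1$ on its edges. Dispatchers that choose each of $N/2$ servers with probability at most $\lambda/N$ have $q_e=\lambda/N$. In the second example any dispatcher can affect any server, so no sparse fixed graph contains the dependencies.

**Assumption 2.3 (Policies).** Policies are positive and twice continuously differentiable, with $\|\nabla\log\pi_{\theta_k}\|\le B$ and $\|\nabla^2\log\pi_{\theta_k}\|\le F$ everywhere.

We write $c$ for an absolute constant and $c_\lambda$ for a sufficiently large constant depending only on $\lambda$. The notation $\tilde O$ hides factors depending on $H,\lambda,B,F$ and a power of $\log(1/\varepsilon)$ depending on $H$. It hides no dependence on $N$ or on the local spaces.

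## 3 Motivation: What a Missing Link Hides

Suppose that agent $0$ may visit a random teammate. A visited teammate earns $1/2$ and an unvisited one earns $1$. The visit costs the team $1/2$. Pruning along the realized graph credits it with $+1/2$, so the gradient has the wrong sign.

The missing information is what the teammate would have earned if left alone. No choice of pruning rule recovers it cheaply from the same episode.

**Theorem 3.1 (One episode).** For every $N\ge2$ there is a family of unilateral instances with $H=3$ and $\lambda=1$, satisfying Assumptions 2.2 and 2.3, with the following property. Let $g$ be any fixed function of one episode such that $|\mathbb Eg-\partial_0J(0)|\le 1/32$ on every instance. Then $\mathbb Eg^2\ge(N-1)/1024$ on some instance.

One can try to borrow the missing reward from another episode. Under mutual consent this fails, because the teammate's own state decides whether the visit takes place. The obstruction applies to all algorithms.

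**Theorem 3.2 (Mutual consent).** For every even $N$ there is a family of mutual-consent instances with $H=2$ and $\lambda=1$, satisfying Assumptions 2.2 and 2.3, with the following property. For any adaptive algorithm that uses at most $N/50$ episodes and outputs $\hat\theta$, some instance has

$$\frac1N\,\mathbb E\|\nabla J(\hat\theta)\|^2>\frac1{64^2}.$$

The same bound holds for the error $\frac1N\mathbb E\|\hat g-\nabla J(0)\|^2$ of any estimator $\hat g$.

Both proofs are in Appendix B. We now show that borrowing does work for unilateral links.

## 4 Method

### 4.1 Overlay Policy Gradient

Run two independent episodes with the same policy, and mark the second by primes. Their *overlay* $U$ is the set of links opened in at least one of them. We use

$$\hat g_j=\tfrac12(\Psi_j-\Psi_j')\sum_{i=1}^N M_{ji}\,(R_i-R_i'),\tag{1}$$

where $M_{ji}\in\{0,1\}$ is a function of $U$. Taking $M\equiv1$ gives an unbiased estimator with $N$ terms. We want a sparse mask with small bias.

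The natural choice is $M_{ji}=1$ whenever $U$ contains a short path from $j$ to $i$. Such a path may switch between episodes. However, exchanging randomness between the episodes can open a link that was closed in both, and this matters when the link closes a cycle. We therefore also credit certain partially realized paths.

Fix an integer $\ell\ge2$ and $\eta\in(0,1]$, and set

$$p_e=4H\ell q_e,\qquad w_e=p_e/\eta,\qquad \Lambda=4H\ell\lambda .$$

Let $\mathcal T_{ji}$ be the set of paths from $j$ to $i$ with at most $2H$ edges, all having $q_e>0$. We identify a path with its edge set. In particular, $\mathcal T_{jj}=\{\emptyset\}$.

**Definition 4.1 (Cover).** A family $\mathcal F$ of edge sets is a *cover* of $\mathcal T_{ji}$ if $\mathcal T_{ji}$ can be partitioned into groups $(\mathcal T_W)_{W\in\mathcal F}$ such that

$$W\subseteq T\ \text{ for all }T\in\mathcal T_W,\qquad w(W)\le\sum_{T\in\mathcal T_W}w(T).$$

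The cover is *spread* if every edge set $Y$ satisfies

$$\sum_{W\in\mathcal F,\ W\supseteq Y}w(W\setminus Y)\le1.\tag{2}$$

**Lemma 4.2.** A spread cover exists and can be computed from the envelope in time $N^{O(H)}$.

*Proof.* Start with $\mathcal F=\mathcal T_{ji}$. While some $Y$ violates (2), replace all members containing $Y$ by $Y$ and merge their groups. The result is a cover, because $w(Y)$ is less than the total weight of the replaced members. Each step decreases $\sum_W|W|$. Only subsets of members need to be tested. ∎

Given covers $\mathcal F_{ji}$, define

$$M_{ji}=\mathbf 1\{W\subseteq U\text{ for some }W\in\mathcal F_{ji}\}.$$

Thus a fragment of a path earns credit when the envelope gives enough weight to its completions.

### 4.2 Sample Complexity Analysis

**Theorem 4.3 (Bias and variance).** Suppose that links are unilateral and Assumptions 2.2 and 2.3 hold. For $0<\beta\le1/2$, use spread covers with

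$$\ell=\lceil c_\lambda H^4\log(2/\beta)\rceil,\qquad \eta=\frac{\beta}{12\,(2\Lambda)^{16H^2}}.$$

Then, for every $\theta$ and every agent $j$,

$$\|\mathbb E\hat g_j-\nabla_jJ\|\le BH^2\beta,\qquad \mathbb E\|\hat g_j\|^2\le B^2\beta^{-4H}\big(c_\lambda H\log(2/\beta)\big)^{cH^3}.$$

The proof, in Appendix C, exchanges the randomness of a cluster of agents between the two episodes. The exchange preserves the mask, and it reverses the sign of a discarded term unless $i$ lies in the cluster of $j$. Condition (2) makes that exception rare even after summing over all $i$.

**Theorem 4.4 (Sample complexity).** Under the assumptions of Theorem 4.3, the following hold for $\varepsilon\in(0,1/2]$.

1. One batch of $\tilde O(\varepsilon^{-4H-2})$ episodes estimates $\nabla_jJ(\theta)$ with mean squared error at most $\varepsilon^2/2$, for every $j$.
2. Gradient ascent with these estimates uses $\tilde O(\varepsilon^{-4H-4})$ episodes and returns $\hat\theta$ with $\frac1N\mathbb E\|\nabla J(\hat\theta)\|^2\le\varepsilon^2$.

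Suppose in addition that gradient domination holds as in [1], so that $\|\nabla_jJ\|$ is at least $\mu$ times the largest improvement of $J$ available to agent $j$ alone. Then the expected improvement at $\hat\theta$, averaged over agents, is at most $\varepsilon/\mu$.

**Remark 4.5.** Theorems 3.2 and 4.4 use the same accuracy criterion. Their difference has a practical reading. Suppose that, in a mutual-consent system, one side of every possible link makes requests that satisfy the unilateral envelope. If those requests are logged even when unanswered, they can be treated as unilateral links that the kernels sometimes ignore. This applies to the instances of Theorem 3.2, where logging reduces the cost at constant accuracy from $\Omega(N)$ episodes to $O(1)$.

### 4.3 Diffuse Links

The estimator simplifies when every link is either part of a fixed graph or individually unlikely.

**Proposition 4.6.** Suppose that links are unilateral and Assumptions 2.2 and 2.3 hold. Let $E_0=\{e:q_e=1\}$, and suppose that $q_e\le\delta\le1/2$ outside $E_0$. Set $M_{ji}=1$ exactly when $j$ and $i$ are within distance $2H$ in $U\cup E_0$. Then

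$$\|\mathbb E\hat g_j-\nabla_jJ\|\le B\delta\big(c_\lambda H\log(2/\delta)\big)^{cH},\qquad \mathbb E\|\hat g_j\|^2\le B^2(c_\lambda H)^{cH}.$$

For $\delta=\lambda/N$ and fixed $H$, the bias is $\mathrm{polylog}(N)/N$. Any accuracy $\varepsilon$ exceeding twice the bias bound then costs $O(\varepsilon^{-2})$ episodes per gradient.

## 5 Limitations and Conclusions

**Limitations.**

- The horizon is finite, and the general bound grows quickly with it. We do not claim that the dependence on $H$ or $\varepsilon$ is optimal.
- The envelope must hold for every input. This excludes a first contact with an address learned earlier in the episode, unless the envelope allows it. Locally determined graphs that violate the envelope are covered by the estimator of [1], but not by our theorems.
- The general estimator needs to know the envelope. The estimator of Section 4.3 needs only $E_0$.
- The optimization guarantee concerns stationarity on average over agents. It does not give global optimality.
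- Theorem 3.2 uses large local state spaces, and Theorem 3.1 does not apply to rules whose critics were fitted on other episodes.

**Conclusion.** Within a known sparse envelope and a fixed horizon, an agent need not be able to read its parents from its own state for credit assignment to scale. It is enough that each link is opened by the decision of one endpoint. If both endpoints must agree and refusals are hidden, the cost can be linear in the number of agents.

## Appendix A Related Work

**Networked MARL.** Bagnell and Ng [2] separate global from local rewards on fixed graphs. Scalable actor–critic methods use neighborhoods in a given graph [3, 5], or links drawn independently of the state [4]. Chakraborty et al. [6] certify locality through influence matrices. DeWeese and Qu [8] study near-optimal decentralized policies when dependencies follow proximity in a metric space. Yang and Liu [7] obtain agent-independent variance using an analytical reference model. The closest work is [1], whose open question we take up.

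**Endogenous networks.** Causal inference with treatment-dependent links is studied in [9], through a linear outcome model, and in [10]. These works estimate treatment effects aggregated over a network. We estimate the gradient of each agent under unknown multi-step dynamics.

**Techniques.** Estimator (1) combines a leave-one-out baseline [18] with the motivation behind difference rewards [17]. Exchanging clusters between two replicas comes from Houdayer's algorithm [13] and disagreement percolation [14]. Lemma 4.2 adapts Razborov's plucking procedure [15] and spread approximations [16]. The proof of Theorem 3.2 follows Assouad's method.

## Appendix B Proofs for Section 3

**Proof of Theorem 3.1.** Let $n=N-1$. An instance is indexed by $\sigma\in\{0,1\}$ and $b\in\{0,1\}^n$.

At time 1, agent $0$ plays $a=1$ with probability $(2+\sin\theta)/4$. If $a=1$, a uniform $v\in[n]$ is drawn. The agent's state at time 2 is $v$ if $a=1$ and $b_v=\sigma$, and is "idle" otherwise. It requests the agent named by its state. At time 3, the state and reward of agent $v$ equal $1/2$ if it is linked, and $b_v$ otherwise. All other states, actions and rewards are trivial. The envelope is $q_{\{0,v\}}=1/n$.

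Let $f_\sigma$ be the fraction of coordinates of $b$ equal to $\sigma$. Then $\partial_0J(0)=f_\sigma(1/2-\sigma)/4$, whose mean over uniform $b$ is $\pm1/16$. Let $P_\sigma$ be the law of an episode with $b$ uniform. The bias condition gives $|\mathbb E_{P_0}g-\mathbb E_{P_1}g|\ge1/16$.

Given $a=0$, the two laws agree. Given $a=1$, the observation $(v,b_{-v})$ has probability $2^{-n}/n$ under both laws, and $(\text{idle},b)$ has probability $2^{-n}(1-f_\sigma)$. Hence

$$\sum(\sqrt{P_0}-\sqrt{P_1})^2\le\mathbb E(\sqrt{f_0}-\sqrt{f_1})^2\le\mathbb E(f_0-f_1)^2=1/n.$$

Cauchy–Schwarz now gives $1/256\le (2/n)(\mathbb E_{P_0}g^2+\mathbb E_{P_1}g^2)$, and the claim follows. ∎

**Proof of Theorem 3.2.** There are $n=N/2$ senders and $n$ receivers. Only the senders have parameters. Each sender $j$ has a hidden bit $\sigma_j$. At time 1 it plays independent bits $a_j,a_j'$ with

$$\mathbb P(a_j=1)=\frac{2+\sin\theta_j}4,\qquad\mathbb P(a'_j=1)=\frac{2+\cos\theta_j}4.$$

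It earns $a'_j/8$, and it requests all receivers if $a_j=1$.

Receiver $v$ starts in a uniform state $(y,\xi)\in[K]\times(\mathbb Z_{2n}\times\mathbb Z_2)$. Put $(h,b)=\xi+\kappa_v(y)$, where $\kappa_v$ is a hidden function. The receiver requests sender $h$ if $h\in\{1,\dots,n\}$ and $b=\sigma_h$. Its state and reward at time 2 are $1/2$ if it is linked, and $b$ otherwise. Everything else is trivial.

For every $\kappa_v$, the pair $(h,b)$ is uniform. So the envelope holds with $q_e=1/(4n)$ on sender–receiver pairs, and

$$\partial_jJ=\frac{(1-2\sigma_j)\cos\theta_j-\sin\theta_j}{32}.$$

Draw $\sigma$ and all values $\kappa_v(y)$ uniformly. Choose $K$ so large that, with probability at least $0.99$, no receiver repeats a value of $y$ during learning. Up to total variation $0.01$, we may then treat the pairs $(h,b)$ as independent of each other and of all observed initial states.

Given the senders' actions, a receiver is linked to $j$ with probability $a_j/(4n)$. It is unlinked with reward $u\in\{0,1\}$ with probability

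$$\frac12-\frac{|\{j:a_j=1,\ \sigma_j=u\}|}{4n}\ge\frac14 .$$

Flipping $\sigma_j$ changes only these last two probabilities, each by at most $1/(4n)$. The $\chi^2$ divergence, and hence the KL divergence, is at most $1/(2n^2)$ per receiver and episode. By the chain rule, $n/25$ adaptive episodes give KL divergence at most $1/50$. By Pinsker's inequality, the actual transcripts under $\sigma_j=0$ and $\sigma_j=1$ are within total variation $0.12$.

For any $\hat\theta_j$, the two possible values of $(\partial_jJ(\hat\theta))^2$ sum to $2/1024$. Thus $\mathbb E(\partial_jJ(\hat\theta))^2\ge0.88/1024$. Summing over senders and dividing by $N$ gives at least $0.44/1024>64^{-2}$, on average over the instances and therefore on one of them.

For estimation, $\partial_jJ(0)=\pm1/32$. The two possible squared errors sum to at least $2/1024$, and the same argument applies. ∎

## Appendix C Proof of Theorem 4.3

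Fix $\theta$ and $j$. Write $\Delta\Psi=\Psi_j-\Psi_j'$, $\Delta R_i=R_i-R_i'$ and $M_i=M_{ji}$. Note that $\|\frac12\Delta\Psi\,\Delta R_i\|\le BH^2$. Lemmas C.2–C.4 hold for arbitrary covers.

We use two counting bounds. Suppose that edge weights sum to at most $d\ge2$ at each vertex. Then the paths from $j$ with at most $n$ edges have total weight at most $2d^n$. The trees containing $j$ with at most $n$ edges have total weight at most $2(4d)^n$, since there are at most $4^m$ rooted plane trees with $m$ edges. In particular, Definition 4.1 gives

$$\sum_i\sum_{W\in\mathcal F_{ji}}p(W)\le\sum_i\sum_{W\in\mathcal F_{ji}}w(W)\le2(\Lambda/\eta)^{2H}.\tag{3}$$

### C.1 Coupled worlds

A *table* for a site contains an independent draw of that site's state–action pair for every possible input. One table per site determines an episode, which we call a *world*.

We also allow sites to be *killed*. A killed site takes a dummy value $\bot$, and so does any site whose input contains $\bot$. This value makes no requests and has zero score and reward.

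**Lemma C.1.** Consider at most four worlds. Each reads, at every site, a prescribed table from an independent collection, and each has a prescribed set of killed sites. Let $\bar U$ be the union of their links.

(a) For every edge set $Z$, $\mathbb P(Z\subseteq\bar U)\le\prod_{e\in Z}8Hq_e\le p(Z)$.

(b) Suppose that agent $k$ has different trajectories in two of the worlds. Then some agent within $\bar U$-distance $H-1$ of $k$ has a site at which these worlds read different tables, or which is killed in exactly one of them.

*Proof.* (a) Assign each edge of $Z$ a requesting endpoint, a time and a world. There are at most $8H$ choices per edge. Fix an assignment and expose the worlds in time order. Given the past, the inputs are fixed. Equal table–input pairs give the same output, and distinct pairs give independent outputs. By Assumption 2.2, the assignment occurs with probability at most $q(Z)$.

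(b) At any other site, a difference requires different inputs. Then either a common parent has different values, or an incident link is open in only one world. In both cases $k$ or a neighbor of $k$ differed at an earlier time. Induct on time. ∎

**Lemma C.2.** $\mathbb E\|\hat g_j\|^2\le4B^2H^4(3\Lambda/\eta)^{4H}$.

*Proof.* Let $I_e=\mathbf 1\{e\in U\}$. Each member satisfies $\sum_{T\in\mathcal T_W}w(T\setminus W)\ge1$, so

$$M_i\le\sum_{T\in\mathcal T_{ji}}\prod_{e\in T}(I_e+w_e).$$

Multiply the terms for two paths $T$ and $T'$, use $I_e^2=I_e$, and apply Lemma C.1(a) with $p_e\le w_e$. An edge in exactly one path contributes at most $2w_e$. An edge in both contributes at most $w_e+3w_e^2\le2w_e(1+2w_e)$. The expectation is therefore at most

$$\prod_{e\in T}2w_e\ \prod_{e\in T'}\big(2w_e+\mathbf 1\{e\in T\}\big).$$

Both systems of weights have vertex sums at most $3\Lambda/\eta$. Summing over $T'$ and then $T$ gives $\mathbb E(\sum_iM_i)^2\le4(3\Lambda/\eta)^{4H}$. ∎

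### C.2 Reduction to finitely many proposals

The bias is

$$\mathfrak b=\nabla_jJ-\mathbb E\hat g_j=\sum_i\mathbb E\big[\tfrac12\Delta\Psi\,\Delta R_i\,(1-M_i)\big].$$

In the *killed model*, each site of each episode is killed independently with probability $\rho=(1-e^{-\lambda})^\ell$. Let $\tilde{\mathfrak b}$ be the last sum evaluated in that model.

**Lemma C.3.** $\|\mathfrak b-\tilde{\mathfrak b}\|\le100BH^4(2\Lambda)^H(\Lambda/\eta)^{2H}\rho$.

*Proof.* Couple the true and killed models through common tables and independent killing coins. We use four worlds at a time, with at most two sets of coins.

For a subset $Z$ of a path in $\mathcal T_{ji}$, let $\mathcal E(Z)$ be the following event: $Z\subseteq\bar U$, and an agent with a killed site lies within $\bar U$-distance $H$ of $V(Z)\cup\{j,i\}$. Condition on the coins, apply Lemma C.1(a), and sum over the path leading to that agent. This gives

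$$\mathbb P(\mathcal E(Z))\le p(Z)\,(2H+1)\cdot2(\Lambda+2)^H\cdot2H\rho\le\kappa\, p(Z),\qquad\kappa:=12H^2(2\Lambda)^H\rho.$$

*The masked term.* Use the true and killed versions of both episodes. Suppose that $\frac12\Delta\Psi\Delta R_iM_i$ differs between the models. Then some member $W$ witnesses $M_i=1$ in one of them. Unless $\mathcal E(W)$ occurs, Lemma C.1(b) shows that all agents in $V(W)\cup\{j,i\}$ behave identically in the two models. In that case $W$ is a witness in both and the terms agree. By (3), the masked sums differ in expectation by at most $4BH^2\kappa(\Lambda/\eta)^{2H}$.

*The unmasked term.* Let $\psi_t$ be the score at site $(j,t)$. In either model it has mean zero given the coins and all other tables. Let $R_i^*$ be the return after replacing the table at $(j,t)$ by an independent copy. Then

$$\mathbb E\big[\tfrac12\Delta\Psi\Delta R_i\big]=\mathbb E[\Psi_jR_i]=\sum_t\mathbb E[\psi_t(R_i-R_i^*)].$$

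For each $t$, use the true and killed worlds with and without this replacement. By Lemma C.1(b), the integrand vanishes in both models unless $\bar U$ contains a path $Z$ from $j$ to $i$ with fewer than $H$ edges. It agrees between the models unless $\mathcal E(Z)$ also occurs. The unmasked sums therefore differ by at most $4BH^2\kappa\Lambda^H$. Adding the two bounds proves the lemma. ∎

The killed model has a second construction. Let $\nu_k$ be the law of a random set of links at $k$ that includes each $e$ independently with probability $q_e/(1+q_e)$. For every input $z$,

$$\nu_k(Z)\ge e^{-\lambda}q(Z)\ge e^{-\lambda}\,\mathbb P(D^k=Z\mid z),$$

where we identify requested agents with the corresponding links.

At each site with $t<H$, draw $\ell$ independent *proposals* from $\nu_k$. Accept a proposal $Z$ with probability $e^{-\lambda}\mathbb P(D^k=Z\mid z)/\nu_k(Z)$. At the first acceptance, draw $x_t^k$ from its law given $z$ and $D^k=Z$. If all proposals are rejected, or if $z$ contains $\bot$, output $\bot$. Each proposal is accepted with probability $e^{-\lambda}$ regardless of $z$, so this produces the killed model. At time $H$, sample and kill directly.

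An agent's *seed* in an episode consists of all its proposals and auxiliary random numbers. Its two seeds are identically distributed, and all $2N$ seeds are independent. Let $\mathcal G^*$ be the graph of all proposed links. Then

$$U\subseteq\mathcal G^*,\qquad\mathbb P(Z\subseteq\mathcal G^*)\le p(Z).\tag{4}$$

Moreover, $\mathcal G^*$ is unchanged when any set of agents exchange their two seeds. We use this construction from now on.

### C.3 Exchanging a cluster

Fix $i$. Let $\mathcal R$ be the union of the members of $\mathcal F_{ji}$ that are contained in $\mathcal G^*$. Define the *anchors* $X=\{j,i\}\cup V(\mathcal R)$ and the set of sites

$$A=\{(k,t):\mathrm{dist}_{\mathcal G^*}(k,X)\le H-t\}.$$

Call a link $\{k,l\}$ *active* if, for some $t$ with $(k,t+1)\in A$ or $(l,t+1)\in A$, it is open at time $t$ in at least one episode. Active links belong to $U$, and their endpoints lie within $\mathcal G^*$-distance $H-1$ of $X$. Let $C_i$ be the component of $j$ in the graph of active links.

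**Lemma C.4.** $\|\tilde{\mathfrak b}\|\le BH^2\sum_i\mathbb P(M_i=0,\ i\in C_i)$.

*Proof.* Exchange the two seeds of every agent in $C_i$. This preserves $\mathcal G^*$, $\mathcal R$, $X$ and $A$. We claim that, at every site $(k,t)\in A$, the two episode values are exchanged if $k\in C_i$ and unchanged otherwise.

The claim holds at $t=1$, where there are no inputs. Suppose that it holds up to time $t$, and let $(k,t+1)\in A$. For every $\mathcal G^*$-neighbor $l$ of $k$, all sites of $k$ and $l$ up to time $t$ lie in $A$. There are two cases.

- If $k$ and $l$ are both in $C_i$ or both outside it, their histories are exchanged together or are both unchanged. The status of their link follows accordingly.
- If exactly one is in $C_i$, their link was not active. Neither agent requested the other by time $t$ in either episode. Exchanging one agent's two histories does not alter this fact, so the link remains closed in both episodes.

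Hence the two inputs of $(k,t+1)$ are exchanged if $k\in C_i$ and unchanged otherwise. The seeds are treated in the same way, which proves the claim.

Under unilateral formation, whether a link is open in at least one episode depends only on each endpoint's *unordered* pair of histories. The active links, and therefore $C_i$, are thus preserved. All sites of anchors lie in $A$, so $U\cap\mathcal R$ is preserved as well. This set determines $M_i$.

For a fixed set $S$ of agents, exchanging the seeds on $S$ is a measure-preserving involution. We have shown that it maps the event $\{C_i=S\}$ to itself. If $i\notin S$, then on this event it reverses $\Delta\Psi$ and preserves $\Delta R_i$ and $M_i$. Consequently

$$\mathbb E\big[\Delta\Psi\,\Delta R_i\,(1-M_i)\,\mathbf 1\{i\notin C_i\}\big]=0.$$

Bounding the remaining terms by $BH^2$ completes the proof. ∎

### C.4 The exceptional event

We need one deterministic observation.

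> $(\ast)$ Suppose that every vertex of a path from $j$ to $i$ in some graph is within distance $r$ of a set $X'\supseteq\{j,i\}$. Then $\mathrm{dist}(j,i)\le(2r+1)(|X'|-1)$.

To see this, assign each vertex of the path to a nearest point of $X'$. Consecutive assigned points are within distance $2r+1$. Erasing loops from this sequence gives the bound.

Now suppose that $M_i=0$ and $i\in C_i$. Some member of $\mathcal F_{ji}$ must be contained in $\mathcal G^*$. Otherwise $X=\{j,i\}$, and $(\ast)$ gives a path in $\mathcal G^*$ from $j$ to $i$ with fewer than $2H$ edges. That path contains a member, which is a contradiction. Since $M_i=0$, we obtain

$$W\in\mathcal F_{ji},\quad W\subseteq\mathcal G^*,\quad e\in W\setminus U,\quad\text{and an active path from $j$ to $i$ avoiding $e$.}\tag{5}$$

**Lemma C.5.** For spread covers, $\sum_i\mathbb P(M_i=0,\ i\in C_i)\le6\eta(2\Lambda)^{16H^2}$.

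*Proof.* For any edge set $Z$, grouping members by their intersection with $Z$ and applying (2) gives

$$\sum_{W\in\mathcal F_{ji}}w(W\setminus Z)\le2^{|Z|}.\tag{6}$$

Recall also that $p(W\setminus Z)=\eta^{|W\setminus Z|}w(W\setminus Z)$.

*Case $|\mathcal R|\le4H$.* Take $W$ and $e$ from (5). Both endpoints of $e$ are anchors, so no shortest path to $X$ uses $e$. Apply $(\ast)$ in $\mathcal G^*-e$ with $r=H-1$ and $|X|\le8H+2$. We obtain a path $Z\subseteq\mathcal G^*$ from $j$ to $i$ with at most $16H^2$ edges and $W\not\subseteq Z$. By (4) and (6), the probabilities of this case sum over $i$ to at most

$$\sum_{Z}p(Z)\,\eta\,2^{|Z|}\le2\eta(2\Lambda)^{16H^2},$$

where $Z$ ranges over paths from $j$ with at most $16H^2$ edges.

*Case $|\mathcal R|>4H$.* Choose members $W_0,W_1,\dots,W_n\subseteq\mathcal G^*$, each adding a new edge, and stop as soon as their union has more than $4H$ edges. Then $1\le n\le4H$. Since $|W_0|\le2H$, the later members add at least $2H+1$ edges, which gives a factor $\eta^{2H+1}$. Before each addition the union has at most $4H$ edges.

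Apply (6) successively to $W_n,\dots,W_1$, and then (3) to $W_0$. The probabilities of this case sum over $i$ to at most

$$2(\Lambda/\eta)^{2H}\,\eta^{2H+1}\sum_{n=1}^{4H}2^{4Hn}\le4\eta(2\Lambda)^{16H^2}.\qquad∎$$

**Completing the proof.** With the stated $\eta$, Lemmas C.4 and C.5 give $\|\tilde{\mathfrak b}\|\le BH^2\beta/2$. Since $\rho\le\exp(-\ell e^{-\lambda})$, Lemma C.3 gives $\|\mathfrak b-\tilde{\mathfrak b}\|\le BH^2\beta/2$ provided that

$$\ell e^{-\lambda}\ge c\big(H^3\log\Lambda+H\log(1/\beta)\big).$$

Our choice of $\ell$ gives $\log\Lambda=O\big(\log(8\lambda c_\lambda)\,H\log(2/\beta)\big)$, so this inequality holds for large enough $c_\lambda$. Substituting $\eta$ and $\Lambda$ into Lemma C.2 yields the second-moment bound. ∎

## Appendix D Proofs of Theorem 4.4 and Proposition 4.6

**Proof of Theorem 4.4.** For part 1, take $\beta=\min\{1/2,\varepsilon/(2BH^2)\}$. The squared bias is at most $\varepsilon^2/4$. Averaging (1) over $\tilde O(\varepsilon^{-4H-2})$ independent pairs of episodes makes the variance at most $\varepsilon^2/4$.

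For part 2, we first show that $J$ is $L$-smooth with $L$ independent of $N$. Write $\psi_u$ for the score at site $u$. The Hessian block $\nabla^2_{jk}J$ is the sum, over agents $i$ and sites $u=(j,t)$ and $u'=(k,t')$, of

$$\mathbb E\big[R_i\big(\psi_u\psi_{u'}^\top+\mathbf 1\{u=u'\}\nabla^2\log\pi_u\big)\big].$$

Let a superscript $u$ denote resampling the table at $u$. If $u=u'$, the matrix in parentheses has mean zero given the other tables, so $R_i$ can be replaced by $R_i-R_i^u$.

If $u\ne u'$, suppose that $t\le t'$, the other order being symmetric. Put $Y=\psi_{u'}^\top(R_i-R_i^{u'})$. Both scores are centered, and $\psi_u$ does not depend on the table at $u'$. The term therefore equals $\mathbb E[\psi_uY]=\mathbb E[\psi_u(Y-Y^u)]$.

In each case the integrand has norm at most $2(B^2+F)H$. By Lemma C.1(b), it vanishes unless $j$, $k$ and $i$ lie in a tree with at most $2H$ edges in the union of at most four worlds. Lemma C.1(a) and the tree count give

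$$\sum_k\|\nabla^2_{jk}J\|\le L:=4(B^2+F)H^3(2H+1)^2(32H\lambda)^{2H}.$$

The Hessian is symmetric, so its operator norm is at most $L$.

Let $g$ be the estimate from part 1. Smoothness gives

$$J(\theta+g/L)\ge J(\theta)+\frac{\|\nabla J(\theta)\|^2-\|g-\nabla J(\theta)\|^2}{2L}.$$

Run $n=\lceil4LH/\varepsilon^2\rceil$ steps with fresh batches, and let $\hat\theta$ be uniform among the $n$ points at which gradients were estimated. Since $0\le J\le NH$, telescoping gives

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac{2LNH}{n}+\frac{N\varepsilon^2}2\le N\varepsilon^2.$$

The statement under gradient domination follows from Cauchy–Schwarz. ∎

**Proof of Proposition 4.6.** The mask comes from $\mathcal F_{ji}=\{T\setminus E_0:T\in\mathcal T_{ji}\}$. This is a cover for $\eta=1$ and any $\ell\ge2$, because $w_e\ge1$ on $E_0$. Lemma C.2 with $\ell=2$ gives the second-moment bound.

For the bias, take $\ell=\lceil2e^\lambda\log(2/\delta)\rceil$, so that $\rho\le\delta$. Add $E_0$ to $\mathcal G^*$. This preserves (4) and invariance under exchanges, so Lemma C.4 and (5) still apply.

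Suppose that $M_i=0$ and $i\in C_i$. In (5), write $W=T\setminus E_0$. Then $T\subseteq\mathcal G^*$ and $q_e\le\delta$. Every anchor is within $\mathcal G^*$-distance $2H$ of $j$, so every vertex of the active path is within distance $3H$ of $j$. In $\mathcal G^*-e$, each such vertex is therefore within distance $3H$ of the set consisting of $j$, $i$ and the endpoints of $e$.

By $(\ast)$, the graph $\mathcal G^*-e$ contains a path from $j$ to $i$ with at most $3(6H+1)$ edges. Together with $T-e$, this yields a tree in $\mathcal G^*-e$ with at most $22H$ edges that contains $j$, $i$ and both endpoints of $e$. The additional edge $e$ has $p_e\le4H\ell\delta$. Summing over the tree and the choices of $i$ and $e$ gives

$$\sum_i\mathbb P(M_i=0,\ i\in C_i)\le2(4\Lambda)^{22H}(22H+1)^3\cdot4H\ell\delta.$$

Lemmas C.3 and C.4 now give the stated bias bound. ∎
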